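# Decomposing linear plants for distributed MPC with provable guarantees: The spectral cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (MPC) needs a partition of the plant into subsystems, which is usually chosen by a heuristic such as community detection. We consider linear plants with quadratic costs over a finite horizon, and two measures of the quality of a partition: the penalty needed in a Lyapunov envelope, and the number of iterations of a quadratic-penalty coordination scheme. Each is governed by the spectral norm of a sum of positive semidefinite matrices, one per cut edge. We give polynomial-time algorithms that approximately minimize this norm under a limit on subsystem size. The ratio is logarithmic when the number of cut edges per subsystem is limited to a constant. It is squared-logarithmic on flowsheets of bounded treewidth if the size limit is relaxed by any fixed percentage. On arbitrary flowsheets with $n$ units and $m$ edges it is $O(\sqrt{m\log n})$, and changing the partition between iterations brings the iteration count within $O(\log n)$ of that of the best fixed partition. For the penalty measure, the logarithmic ratio is optimal up to a doubly logarithmic factor under a standard complexity assumption, and any method that sees only the magnitudes of the couplings can lose a factor $\Omega(n)$.

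**Keywords:** Distributed model predictive control; Decomposition; Lyapunov envelope; Approximation algorithms; Community detection

## 1. Introduction

Plantwide control has relied on decomposition at least since Morari et al. (1980). In distributed MPC, the plant is split into subsystems small enough to be optimized in real time, and coordination repairs the interconnections that were cut. The theory of coordination usually takes the split as given. Methods for choosing it (see Chanfreut et al., 2021) include:

- Partitioning a graph of the couplings, in particular by community detection (Ocampo-Martinez et al., 2011; Jogwar and Daoutidis, 2017; Daoutidis et al., 2018).
- Searching over partitions with a performance-related index (Motee and Sayyar-Rodsari, 2003; Blizard and Stockar, 2026).
- Changing the clusters online (van Dijk et al., 2026).

We know of no polynomial-time method of these kinds that bounds its loss, in terms of the resulting controller, against the best decomposition.

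The Lyapunov envelope of Tang and Daoutidis (2021) provides a way to pose this question. It allows early termination by penalizing the violation of interconnections, with weights that cover the plantwide effect of those violations. In their Remark 6, the authors propose to judge a decomposition by how small it allows the weights to be. They leave open how such a decomposition can be found.

In this paper we study that problem for linear plants with quadratic costs and a finite horizon. We show that the penalty is governed by a *spectral cut* $\|\sum_{e\in F}M_e\|$, where $F$ is the set of cut edges and the matrices $M_e\succeq0$, of order $D$, do not depend on the decomposition. The iteration count of a quadratic-penalty variant of their algorithm has the same form. Under a limit on subsystem size, we obtain the following ratios to the optimum in polynomial time.

| Setting | Ratio | Result |
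|---|---|---|
| Any flowsheet | $O(\sqrt{m\log n})$ | Theorem 1 |
| Any flowsheet, decomposition changed between iterations (iteration count only) | $O(\log n)$ | Corollary 1 |
| Any flowsheet, at most $b$ cut edges per subsystem, $b$ fixed | $O(\log(nD))$ | Theorem 2 |
| Fixed treewidth $\tau$, size limit relaxed by a factor $1+\varepsilon$ | $O(\tau\varepsilon^{-1}\log n\log(nD))$ | Theorem 3 |

Two lower bounds hold for the penalty criterion, already on a chain of units. Methods that see only coupling magnitudes can lose a factor $n/12$ (Theorem 4). Under a standard complexity assumption, no polynomial-time method achieves the ratio $o(\log(nD)/\log\log(nD))$ (Theorem 5).

The difficulty is that the effects of different cut streams may reinforce one another, so no assignment of weights to single edges describes the objective. A convex relaxation controls the *average* of the matrix $\sum_{e\in F}M_e$. To obtain one good decomposition, we build the cut from many small random decisions and apply matrix concentration. For large subsystems, the key step is to let every unit choose its own enclosing set within an elimination tree. These choices need not be consistent with one another, which keeps the relaxation of polynomial size.

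The closest algorithmic work treats scalar or vector costs. Covering and uncrossing come from min–max partitioning (Svitkina and Tardos, 2004; Bansal et al., 2014). Top-down rounding comes from Garg et al. (2000), and was used with many scalar constraints by Dinitz et al. (2024) and Li et al. (2024). The square-root threshold argument follows Charikar et al. (2017). Harvey and Olver (2014) round under spectral constraints over matroids, and Mendler-Dünner and Lucchi (2020) analyze random repartitioning between iterations. Our hardness proof adapts the label-cover approach of Kasperski et al. (2015).

Section 2 derives the spectral cut problem. Section 3 treats arbitrary flowsheets, and Section 4 proves the polylogarithmic ratios for fixed decompositions. Section 5 obtains the lower bounds from a chain of units, and Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. For a set $S$ of units, $\partial S$ is the set of edges with exactly one end in $S$. For edge data such as $M_e$, we write $M(F)=\sum_{e\in F}M_e$.

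## 2. Preliminaries and formulations

### 2.1. Plant and decompositions

The plant consists of $n$ units

$$x_i[t+1]=A_ix_i[t]+B_iu_i[t]+E_iw_i[t],\qquad v_i[t]=C_ix_i[t]+C_i'u_i[t]. \tag{1}$$

Each component of $w_i$ is a stream, which is sent as a component of $v_j$ by one other unit $j$. The *flowsheet* has an edge for each pair of units that exchange streams. It is assumed connected and has $m$ edges. The MPC cost is

$$J=\sum_{t=1}^{N}x[t]^\top Q_tx[t]+\sum_{t=0}^{N-1}u[t]^\top Ru[t],$$

where $Q_t\succeq0$ and $R\succ0$ are block diagonal by units.

Unit $i$ has a positive integer *load* $a_i$, such as its number of variables, and $a(S)=\sum_{i\in S}a_i$. A decomposition is a partition of the units into subsystems. It is *admissible* if each subsystem has load at most $k$. We assume $a_i\le k$, with $k$ given in unary. The *cut* $F$ of a decomposition is the set of edges between different subsystems.

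For $e=\{i,j\}$, let $y_{e,i}$ collect the values that unit $i$ predicts for the streams of $e$ over the horizon. The *violation* $d_e$ is the vector of received minus sent values, so $\|d_e\|=\|y_{e,i}-y_{e,j}\|$.

### 2.2. The penalty of the Lyapunov envelope

Consider a prediction that satisfies (1), has violations only on $F$, and has cost $\hat J$. Applying its inputs to the plant, from the same initial state, gives the *consolidated* trajectory, with cost $J^\circ$. Tang and Daoutidis (2021, Lemma 4 and Theorem 2) obtain their penalty weights from an estimate of the form

$$|J^\circ-\hat J|\le r_1\hat J^{1/2}\|d\|+r_2\|d\|^2. \tag{2}$$

The difference $\delta$ between the predicted and consolidated states obeys the dynamics of the *interconnected* plant, driven by the violations from $\delta[0]=0$. Hence

$$\big(Q_t^{1/2}\delta[t]\big)_{t=1}^N=\sum_{e\in F}G_ed_e,$$

where the matrices $G_e$ do not depend on $F$. The *penalty criterion* uses $M_e=G_eG_e^\top$.

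**Lemma 1** (Smallest penalty). *Let $\gamma=\|M(F)\|$. Then (2) holds with $r_1=2\sqrt\gamma$ and $r_2=\gamma$. Conversely, if (2) holds for all initial states, inputs and violations on $F$, with $r_1,r_2\ge0$, then $\max(r_1^2,r_2)\ge\gamma/4$.*

*Proof.* The matrix $G_F=[G_e]_{e\in F}$ has squared norm $\gamma$. Let $\hat z$ be the stacked weighted predicted states. Then $J^\circ-\hat J=\|\hat z-G_Fd\|^2-\|\hat z\|^2$ and $\|\hat z\|^2\le\hat J$, which gives the first claim.

For the converse, take zero initial state, zero inputs, and a unit vector $d$ with $\|G_Fd\|^2=\gamma$. Then $J^\circ=0$ and $\hat J=\gamma$, so $\gamma\le r_1\sqrt\gamma+r_2$. This is impossible if both $r_1^2$ and $r_2$ are below $\gamma/4$. □

### 2.3. The speed of coordination

To compare iteration counts, all decompositions should solve the same problem. We therefore penalize every edge quadratically, whether it is cut or not. Let $\xi_i$ collect the predicted $u_i$ and $w_i$, restricted to a nonempty closed convex set $\Xi_i$. For a fixed $\rho>0$, the problem is to minimize

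$$\Phi(\xi)=\hat J(\xi)+\rho\sum_e\|d_e(\xi)\|^2=\xi^\top H\xi+\text{affine terms}.$$

Here $H\succ0$, because $R\succ0$ and the inputs and violations determine $\xi$. Let $\xi^*$ be the minimizer and $\Phi^*=\Phi(\xi^*)$.

An iteration with cut $F$ has two steps. The coordinator sets $s_e=(y_{e,i}+y_{e,j})/2$ for $e\in F$. The subsystems then minimize in parallel, with each term $\rho\|d_e\|^2$, $e\in F$, replaced by $2\rho\|y_{e,i}-s_e\|^2+2\rho\|y_{e,j}-s_e\|^2$. This is the iteration of Tang and Daoutidis without its nonsmooth term, and with the internal streams penalized instead of enforced.

By the identity $2\|y-s\|^2+2\|y'-s\|^2=\|y-y'\|^2+\|y+y'-2s\|^2$, the new iterate is

$$\xi^+=\arg\min_{\xi'\in\prod_i\Xi_i}\ \Phi(\xi')+(\xi'-\xi)^\top L(F)(\xi'-\xi), \tag{3}$$

where $L_e\succeq0$ is the matrix of the quadratic part of $\rho\|y_{e,i}+y_{e,j}\|^2$. The *iteration criterion* uses $M_e=H^{-1/2}L_eH^{-1/2}$. These matrices do not depend on the measured state.

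**Lemma 2** (Convergence rate). *Let $F$ be fixed, or drawn independently at each iteration, and let $\kappa=\|\mathbb E\,M(F)\|$. Then $\Phi$ never increases, and*

$$\mathbb E\,[\Phi(\xi^+)-\Phi^*]\le\frac{\kappa}{1+\kappa}\,(\Phi(\xi)-\Phi^*).$$

*If $F$ is fixed and there are no constraints, there is a nonoptimal starting point from which every iteration multiplies $\Phi-\Phi^*$ by exactly $(\kappa/(1+\kappa))^2$.*

*Proof.* Taking $\xi'=\xi$ in (3) shows monotonicity. Next take $\xi'=\xi+\alpha\Delta$, with $\Delta=\xi^*-\xi$ and $\alpha=1/(1+\kappa)$. Then

$$\mathbb E\,\Phi(\xi^+)\le(1-\alpha)\Phi(\xi)+\alpha\Phi^*-\alpha(1-\alpha)\Delta^\top H\Delta+\alpha^2\kappa\,\Delta^\top H\Delta,$$

and the last two terms cancel.

Without constraints, $(H+L(F))(\xi^+-\xi^*)=L(F)(\xi-\xi^*)$. Choose $\xi-\xi^*$ to be an eigenvector of $H^{-1}L(F)$ with eigenvalue $\kappa$. It is multiplied by $\kappa/(1+\kappa)$ in each iteration. □

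### 2.4. Formulation of the decomposition problem

Both criteria lead to the **spectral cut problem**: given matrices $M_e\succeq0$ of order $D$, minimize $\|M(F)\|$ over the admissible decompositions. We denote an optimal cut by $F^*$ and its value by $\gamma^*$. To avoid trivialities, optimal values are assumed positive.

We may suppose that a number $\gamma\in[\gamma^*,2\gamma^*]$ is known. Indeed, if $\mu=\max_{e\in F^*}\|M_e\|$, then $\mu\le\gamma^*\le m\mu$. It suffices to try all values $2^j\|M_e\|$ with $0\le j\le\lceil\log_2m\rceil$ and keep the best result.

Matrix functions and semidefinite programs are treated as exactly computable in polynomial time. Remark 2 addresses solver tolerances.

## 3. Arbitrary flowsheets

### 3.1. A single direction

We first minimize the cut as seen by a single matrix $X$. We use the following form of the theorem of Räcke (2008).

> For a connected graph with at most $n$ vertices and positive integer edge costs $c$, one can compute in polynomial time a probability distribution on polynomially many trees, whose leaves are the vertices, with this property. Give each tree edge the cost $c(\partial U)$, where $U$ is the set of leaves on one side of it. Then, for every vertex set $S$, the expected least cost of separating $S$ from the other leaves is $O(\log n)\,c(\partial S)$.

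**Lemma 3** (One direction). *There is $\beta=O(\log n)$ with the following property. Given $X\succeq0$ with $\operatorname{tr}X=1$, one can find in polynomial time an admissible decomposition with $\operatorname{tr}(XM(F))\le\beta\gamma$ and $\|M_e\|\le\gamma$ for all $e\in F$.*

*Proof.* Contract all edges with $\|M_e\|>\gamma$ and add the loads. None of these edges is in $F^*$. Round each remaining cost $\operatorname{tr}(XM_e)$ up to a positive multiple $c_e$ of $\gamma/m$. Then $c(F^*)\le2\gamma$.

Apply Räcke's theorem to each optimal subsystem and add the bounds. In some tree, edges of total cost $O(\log n)\gamma$ separate all the optimal subsystems from one another.

In every tree, compute the cheapest set of edges whose deletion leaves components of load at most $k$. This is a dynamic program over subtrees, whose state is the load of the component containing the root of the subtree (Lukes, 1974). Take the cheapest result over all trees, and partition the units accordingly. Every cut edge of the flowsheet is counted in the cost of some deleted tree edge. Hence $c(F)=O(\log n)\gamma$. □

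### 3.2. Rotating and fixed decompositions

**Theorem 1** (Guarantee on any flowsheet). *One can compute in polynomial time admissible decompositions with cuts $F_1,\dots,F_T$ such that*

$$\Big\|\frac1T\sum_{j=1}^TM(F_j)\Big\|=O(\log n)\,\gamma^*,\qquad \min_j\|M(F_j)\|=O\big(\sqrt{m\log n}\big)\,\gamma^*.$$

*Proof.* We use matrix multiplicative weights (Arora and Kale, 2007). Put $\theta=1/(m\gamma)$ and $Z_j=M(F_1)+\dots+M(F_j)$, with $Z_0=0$. Obtain $F_j$ from Lemma 3 with $X=e^{\theta Z_{j-1}}/\operatorname{tr}e^{\theta Z_{j-1}}$.

Since $0\preceq\theta M(F_j)\preceq I$, we have $e^{\theta M(F_j)}\preceq I+2\theta M(F_j)$. The Golden–Thompson inequality gives

$$\operatorname{tr}e^{\theta Z_j}\le\operatorname{tr}\big(e^{\theta Z_{j-1}}e^{\theta M(F_j)}\big)\le(1+2\theta\beta\gamma)\operatorname{tr}e^{\theta Z_{j-1}}.$$

Thus $\theta\|Z_T\|\le\ln D+2\theta\beta\gamma T$. For $T=\lceil m\ln(2D)\rceil$, we get $\|Z_T/T\|\le\beta'\gamma$ with $\beta'=2\beta+1$. This is the first claim.

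Let $f_e$ be the fraction of the cuts that contain $e$, so that $\sum_ef_eM_e\preceq\beta'\gamma I$. Call $e$ *rare* if $f_e<\lambda:=\sqrt{\beta'/m}$. The matrices of all other edges sum to at most $(\beta'\gamma/\lambda)I$. On average a cut contains at most $m\lambda$ rare edges, so some $F_j$ contains at most that many. Each of them has $\|M_e\|\le\gamma$. Therefore

$$\|M(F_j)\|\le\beta'\gamma/\lambda+m\lambda\gamma=2\sqrt{m\beta'}\,\gamma.\qquad\square$$

**Corollary 1** (Rotating decompositions). *Let $0<\eta<1$. Suppose that, without constraints, some fixed admissible decomposition reduces $\Phi-\Phi^*$ by the factor $\eta$ in $T^*$ iterations from every starting point. Apply Theorem 1 to the iteration criterion, and draw one of its decompositions uniformly at each iteration. Then the expected gap is reduced by the factor $\eta$ in $O(T^*\log n)$ iterations, with or without convex constraints, and $\Phi$ never increases.*

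*Proof.* Lemma 2 gives $(1+1/\gamma^*)^{-2T^*}\le\eta$. The random scheme has $\kappa\le C\gamma^*$ for an integer $C=O(\log n)$. By Bernoulli's inequality, $(1+1/(C\gamma^*))^C\ge1+1/\gamma^*$. Hence $2CT^*$ iterations suffice, again by Lemma 2. □

The penalty in (2) must cover the cut that is actually used, so an average does not control it. We next improve the ratio for a single decomposition.

## 4. Polylogarithmic guarantees for fixed decompositions

### 4.1. Analysis of random cuts

We use the following matrix Chernoff inequality (Tropp, 2012, Lemmas 3.4 and 5.8). If finitely many independent random matrices satisfy $0\preceq X_l\preceq I$, then for $\theta>0$,

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_lX_l\Big)\le\operatorname{tr}\exp\Big((e^\theta-1)\sum_l\mathbb EX_l\Big). \tag{4}$$

**Lemma 4** (Concentration over several stages). *Let $Y_0,\dots,Y_h$, $h\ge1$, be a martingale of positive semidefinite matrices of order $D$, with $Y_0$ deterministic. Suppose that, given the first $j-1$ stages, $Y_j$ is a finite sum of independent matrices between $0$ and $\gamma I$. Then, with probability at least $3/4$,*

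$$\|Y_h\|\le2\|Y_0\|+2h\gamma\ln(4D).$$

*Proof.* Scale so that $\gamma=1$, and put $\theta_j=1/(h+j)$. For $j\ge1$,

$$e^{\theta_j}-1\le\frac{\theta_j}{1-\theta_j}=\theta_{j-1}.$$

Applying (4) conditionally gives $\mathbb E\operatorname{tr}e^{\theta_jY_j}\le\mathbb E\operatorname{tr}e^{\theta_{j-1}Y_{j-1}}$. Consequently,

$$\mathbb E\,e^{\|Y_h\|/(2h)}\le\operatorname{tr}e^{Y_0/h}\le De^{\|Y_0\|/h}.$$

Markov's inequality completes the proof. □

### 4.2. Subsystems with limited interfaces

Suppose that each subsystem $S$ must also satisfy $|\partial S|\le b$, and let $\gamma_b^*$ be the optimum under this additional requirement, assumed feasible. It is no restriction for $b=2$ on a chain, or for $b=k\Delta$ on a flowsheet of maximum degree $\Delta$.

**Theorem 2** (Logarithmic ratio). *On any flowsheet, a randomized algorithm running in time polynomial in the input size and $m^b$ returns, with probability at least $1/2$, an admissible decomposition with at most $b$ cut edges per subsystem and*

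$$\|M(F)\|\le\big(8\ln(4n)+4\ln(4D)\big)\gamma_b^*.$$

*Proof.* Take $\gamma\in[\gamma_b^*,2\gamma_b^*]$ as in Section 2.4. Call a connected set $S$ a *candidate* if $a(S)\le k$, $|\partial S|\le b$ and $\|M(\partial S)\|\le\gamma$. Each candidate is a component left after deleting at most $b$ edges, so all candidates can be listed in the stated time. Solve

$$z_S\ge0,\qquad\sum_{S\ni i}z_S=1\ \text{ for all }i,\qquad\sum_Sz_SM(\partial S)\preceq2\gamma I. \tag{5}$$

This program is feasible. Splitting the optimal subsystems into their components does not change the cut. These components are candidates, and their boundaries count each cut edge twice.

Select the candidates independently, with probabilities $\min\{1,z_S\ln(4n)\}$. A given unit remains uncovered with probability at most $1/(4n)$. Let $Y$ be the sum of $M(\partial S)$ over the selected sets. Lemma 4 with $h=1$ shows that, with probability at least $3/4$,

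$$\|Y\|\le4\gamma\ln(4n)+2\gamma\ln(4D).$$

Thus, with probability at least $1/2$, this bound holds and all units are covered.

It remains to remove overlaps. If two sets $S,S'$ of the cover meet, the standard inequality

$$|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|\le2b$$

shows that one of the differences, say $S\setminus S'$, has at most $b$ boundary edges. Replace $S$ by this difference. The family remains a cover, its total cardinality decreases, and no load increases. No new boundary edge appears, because $\partial(S\setminus S')\subseteq\partial S\cup\partial S'$. After polynomially many steps we have a partition, and its cut satisfies $M(F)\preceq Y$. □

### 4.3. Subsystems of any size on flowsheets of bounded treewidth

We now place no bound on the interfaces, so the possible subsystems can no longer be listed.

**Theorem 3** (Squared-logarithmic ratio). *Let the flowsheet have treewidth at most $\tau\ge1$, and let $0<\varepsilon\le1$. A randomized algorithm running in time polynomial in the input size, $n^\tau$ and $1/\varepsilon$ returns, with probability at least $1/2$, a decomposition with loads at most $(1+\varepsilon)k$ and*

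$$\|M(F)\|=O\big(\tau\log n\,(\varepsilon^{-1}\log n+\log D)\big)\gamma^*.$$

*Here $\gamma^*$ is the optimum for the original limit $k$.*

*Proof.* **Step 1: an elimination tree.** Every graph of treewidth at most $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves components of at most half its size (Robertson and Seymour, 1986). Find such a set by enumeration and arrange it as a downward path. Attach below this path the trees constructed recursively for the components.

This gives a rooted tree on the units in which every flowsheet edge joins a unit to one of its ancestors. Each downward path contains at most $h=(\tau+1)(\lfloor\log_2n\rfloor+1)$ units.

Let $V_r$ consist of $r$ and its descendants. For $S\subseteq V_r$, let $\partial_rS$ be the set of edges of $\partial S$ with both ends in $V_r$. We need two facts.

*(a) Suppose that, for every $r$, an edge set $F'$ contains $\partial_rS_r$ for some $S_r$ with $r\in S_r\subseteq V_r$ and $a(S_r)\le k'$. Then every component left after deleting $F'$ has load at most $k'$.*

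Indeed, let $r$ be a unit of least depth in a component $U$. Edges leaving $V_r$ lead to proper ancestors of $r$, so $U\subseteq V_r$. Since $U$ is connected without using $\partial_rS_r$, we have $U\subseteq S_r$.

*(b) Let $S_r^*$ be the intersection of $V_r$ with the optimal subsystem containing $r$. Then*

$$a(S_r^*)\le k,\qquad M(\partial_rS_r^*)\preceq\gamma I,\qquad\sum_rM(\partial_rS_r^*)\preceq h\gamma I.$$

Indeed, $\partial_rS_r^*\subseteq F^*$, and an edge lies inside $V_r$ for at most $h$ units $r$.

**Step 2: the relaxation.** A *history* $\sigma$ consists of a downward path from a unit $r$ to a unit $i\in V_r$, with one bit for each unit on the path. The bit of $r$ is $1$. There are at most $n^22^h=n^{O(\tau)}$ histories. Write $\langle r\rangle$ for the history consisting of $r$ alone. Write $\sigma'\ge\sigma$ if $\sigma'$ has the same start as $\sigma$ and extends or equals it.

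Let $a_\sigma$ be $a_i$ times the bit of $i$. Let $W_\sigma$ be the sum of $M_e$ over the edges joining $i$ to units on the path whose bit differs from that of $i$.

A set $S$ with $r\in S\subseteq V_r$ selects, through its indicator function, one history from $r$ to each $i\in V_r$. Over these histories, the $a_\sigma$ sum to $a(S)$. The $W_\sigma$ sum to $M(\partial_rS)$, because each edge is counted at its lower end.

Find $z_\sigma\ge0$ such that $z_{\langle r\rangle}=1$ for all $r$, and $z_{\sigma0}+z_{\sigma1}=z_\sigma$ whenever $\sigma0,\sigma1$ are the two extensions of $\sigma$ to a given child of its last unit, subject to

$$\sum_{\sigma\ge\langle r\rangle}z_\sigma a_\sigma\le k\quad\text{for all }r, \tag{6}$$

$$\sum_{\sigma'\ge\sigma}z_{\sigma'}W_{\sigma'}\preceq z_\sigma\gamma I\quad\text{for all }\sigma, \tag{7}$$

$$\sum_\sigma z_\sigma W_\sigma\preceq h\gamma I. \tag{8}$$

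This is a semidefinite program of polynomial size. By (b), it is satisfied by the indicator of the histories selected by the sets $S_r^*$.

**Step 3: rounding.** For each $r$, sample a set $S\subseteq V_r$ from the top down, starting at $\langle r\rangle$. Having selected $\sigma$, extend it to each child independently, choosing the bit $1$ with probability $z_{\sigma1}/z_\sigma$. Then $\sigma'\ge\sigma$ is selected with conditional probability $z_{\sigma'}/z_\sigma$ given $\sigma$.

Take $\ell=\lceil(1+1/\varepsilon)\ln(4n)\rceil$ independent samples for every $r$. Let $F'$ be the union of all their sets $\partial_rS$, and return the components left after deleting $F'$.

By (6) and Markov's inequality, a sample has load above $(1+\varepsilon)k$ with probability at most $1/(1+\varepsilon)$. All $\ell$ samples for a given $r$ do so with probability at most $(1+\varepsilon)^{-\ell}\le1/(4n)$. By (a), the load bound therefore holds with probability at least $3/4$.

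**Step 4: the spectral cut.** Let $Y$ be the sum of $M(\partial_rS)$ over all samples. The returned cut is contained in $F'$, so $M(F)\preceq Y$.

The *length* of a history is the number of tree edges on its path. Let $Y_j$ be the conditional expectation of $Y$ given all selected histories of length at most $j$. Then $Y_h=Y$, and $Y_0\preceq\ell h\gamma I$ by (8). Summing over all samples,

$$Y_j=\sum_{\substack{\sigma\text{ selected}\\ \text{length}<j}}W_\sigma+\sum_{\substack{\sigma\text{ selected}\\ \text{length}=j}}\ \frac1{z_\sigma}\sum_{\sigma'\ge\sigma}z_{\sigma'}W_{\sigma'}.$$

By (7), each term of the two outer sums lies between $0$ and $\gamma I$. Given the histories of length less than $j$, the terms of the first sum are fixed. The second sum has one term for each sample and each unit at distance $j$ below its start, and these terms are independent. Lemma 4 now gives

$$\|M(F)\|\le2h\gamma\big(\ell+\ln(4D)\big)$$

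with probability at least $3/4$. Together with Step 3 and $\gamma\le2\gamma^*$, this proves the theorem. □

### 4.4. Remarks on the decomposition algorithms

**Remark 1** (Several operating points). The norm of a block diagonal matrix is the largest norm of its blocks. Taking direct sums of the matrices $M_e$ therefore minimizes the worst value over finitely many linear models on the same flowsheet. The number of models, like the horizon, affects the ratios only through $\log D$.

**Remark 2** (Solver tolerances). Suppose that the linear constraints hold exactly and the matrix inequalities hold up to $\zeta\gamma I$, with $\zeta\le1$. In (5) and (8) this only changes constants. In (7), histories with $z_\sigma\ge\zeta$ satisfy the bound with $2\gamma$. Some other history is selected with probability at most $\ell n^22^h\zeta$. Step 4 applies to the cost in which these other histories and their extensions are omitted, since omission only decreases conditional expectations. An inverse-polynomial tolerance thus suffices.

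**Remark 3** (Grading a given decomposition). If the program in Step 2 is infeasible for some $\gamma$, then $\gamma^*>\gamma$. Likewise, infeasibility of (5) proves $\gamma_b^*>\gamma$. These lower bounds can be used to assess a decomposition obtained by any other method.

## 5. Case study

### 5.1. System description

We examine the penalty criterion on a chain of units $0,1,\dots,m$, where edge $e$ joins units $e-1$ and $e$. Each unit has a state in $\mathbb R^K$. For given matrices $P_e$ with $K$ rows, let $x_0[t+1]=0$ and

$$x_e[t+1]=\frac1m w_e'[t]+P_ew_e''[t],$$

where the two streams sent by unit $e-1$ are $w_e'=mx_{e-1}$ and $w_e''=u_{e-1}$. The plant is stable, since its state matrix is nilpotent. Take $N=m$ and $R=I$, and let $Q_t$ be the identity on $x_m$ and zero elsewhere.

A violation on edge $e$ reaches $x_m$ after $m-e+1$ steps, through the matrix $[\,I/m\ \ P_e\,]$. Hence $M_e$ is block diagonal in time. On $x_m[t]$ its block is $I/m^2+P_eP_e^\top$ for $t\ge m-e+1$, and it is zero elsewhere. The block at $t=m$ dominates, so

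$$\|M(F)\|=\Big\|\sum_{e\in F}P_eP_e^\top\Big\|+\frac{|F|}{m^2},\qquad \frac{|F|}{m^2}\le1. \tag{9}$$

Divide the chain into $q$ *sections* of $L+1$ units each, and call the $L$ edges inside a section its *options*. Edges between sections have $P_e=0$. The two end units of a section have load $L$, its other units have load $1$, and $k=2L-1$.

Cutting all edges between sections and any one option per section is admissible. Conversely, a whole section has load $3L-1>3k/2$. Thus every decomposition with loads at most $3k/2$ cuts an option in each section.

### 5.2. Decomposition by coupling magnitudes

Call a method *magnitude-based* if its output depends only on the flowsheet, the loads and their limit, the absolute values of the model and cost coefficients, and the individual gains $\|M_e\|$. Community detection on an unweighted graph, or on a graph weighted by these quantities, is of this kind.

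**Theorem 4** (Loss of magnitude-based methods). *Consider any magnitude-based method, possibly randomized, that returns loads at most $3k/2$. For every $n=3q$, there is a chain plant on which its expected spectral cut for the penalty criterion is at least $(n/12)\gamma^*$.*

*Proof.* Take $L=2$. Let $K>q$ be a power of two, and let $p_0,\dots,p_q$ be orthonormal columns of a normalized Hadamard matrix of order $K$. In section $j$, one option has $P_e=p_0$ and the other has $P_e=p_j$. An independent fair coin decides which is which.

All entries of these columns have magnitude $K^{-1/2}$, and the gains $\|M_e\|$ do not depend on the coins. The method's output is therefore independent of the coins. In expectation it cuts at least $q/2$ options with $P_e=p_0$. By (9), its expected spectral cut is at least $q/2$, and this holds for some outcome of the coins.

For every outcome, cutting the options $p_1,\dots,p_q$ and the edges between sections gives $\gamma^*\le2$. The ratio is at least $q/4=n/12$. □

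On the same plants, Theorem 2 with $b=2$ achieves the ratio $O(\log n)$.

### 5.3. The limit for all efficient methods

We use the following label-cover theorem (Arora et al., 1998; Raz, 1998; in the regular form of Feige, 1998).

> There is $c_0>0$ such that, for every $\ell\ge1$, a formula of length $\nu$ can be transformed in time $\nu^{O(\ell)}$ into a bipartite graph with these data. Each left vertex $i$ has $7^\ell$ labels, and each right vertex $j$ has degree $5^\ell$. Each edge has a map $\pi_{ij}$ from the labels of $i$ to those of $j$, and is satisfied if it maps the label chosen for $i$ to the label chosen for $j$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $2^{-c_0\ell}$ of them.

**Theorem 5** (Hardness on a chain). *Consider polynomial-time algorithms for the penalty criterion on chain plants. They may be randomized, with success probability $1/2$, and may return loads up to $3k/2$.*

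1. *No such algorithm has a constant ratio, unless NP = RP.*
2. *For some $c>0$, none has the ratio $c\log(nD)/\log\log(nD)$, unless satisfiability can be decided in randomized time $\nu^{O(\log\log\nu)}$.*

*Proof.* For an integer $g\ge3$, take $\ell=\lceil c_0^{-1}\log_2g\rceil$ and $L=7^\ell$. Create one section for each left vertex $i$, with one option $(i,\lambda)$ for each of its labels.

A *test* consists of a right vertex $j$ and $g$ options $(i,\lambda)$, with $i$ adjacent to $j$, whose projections $\pi_{ij}(\lambda)$ are pairwise distinct. Each $j$ belongs to at most $35^{\ell g}$ tests. Use one state coordinate per test and one spare coordinate. For an option $e$, let $P_e$ be the diagonal zero–one matrix marking the tests that contain it. The first term of (9) is then the largest number of cut options in any test.

If the formula is satisfiable, cut the options of a satisfying labeling and the edges between sections. All cut options adjacent to a given $j$ have the same projection, so each test contains at most one of them. Hence $\gamma^*\le2$.

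If the formula is unsatisfiable, take any decomposition with loads at most $3k/2$ and choose one cut option in each section. This labels the left vertices. Suppose that every right vertex received fewer than $g$ distinct projections. Giving each its most frequent projection would satisfy more than a fraction $1/g\ge2^{-c_0\ell}$ of the edges, a contradiction. Thus some test consists entirely of cut options, and $\|M(F)\|\ge g$.

An algorithm with ratio below $g/2$ therefore decides satisfiability, with one-sided error. The plant has size $\nu^{O(\log g)}2^{O(g\log g)}$. For constant $g$ this is polynomial, which proves the first claim.

For $g=\lceil\log_2\nu\rceil$, the size is $2^{O(g\log g)}=\nu^{O(\log\log\nu)}$. Then $\log(nD)/\log\log(nD)=O(g)$, and a sufficiently small $c$ proves the second claim. □

The good decomposition in this proof has at most two cut edges per subsystem. The ratio in Theorem 2 is therefore optimal up to a factor $O(\log\log(nD))$, under the assumption in the second claim.

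## 6. Conclusions

For linear plants with quadratic costs, the penalty of the Lyapunov envelope and the speed of quadratic-penalty coordination lead to the same spectral cut problem. Its optimum can be approximated within polylogarithmic factors when interfaces are bounded, or when treewidth is bounded and the size limit is slightly relaxed. On any flowsheet, rotating the decomposition comes within a logarithmic factor of the best fixed iteration count. Coupling magnitudes alone cannot provide such guarantees for the penalty, because they do not show whether the effects of the cut streams reinforce one another.

The results concern fixed stream scalings and the two stated criteria. They do not cover nonlinear dynamics, preconditioners tailored to the decomposition, or the cost of reassigning units between iterations, and the algorithms have not been tested numerically. For a single decomposition of an arbitrary flowsheet, the gap between the nearly logarithmic lower bound and the ratio $O(\sqrt{m\log n})$ remains open.
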